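# Mixed Bregman Seeding with the Optimal Curvature Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock, Luosto and Kivinen proved that their mixed Bregman seeding has expected potential at most $8\rho_\psi^2(2+\log k)\tilde\psi_{\mathrm{opt},\alpha}$. Here $\rho_\psi$ measures how much the curvature of the generator varies over the data, and $\tilde\psi_{\mathrm{opt},\alpha}$ is the average of the optimal potential and its dual. They asked whether the dependence on $\rho_\psi$ is necessary. In this paper, we determine its best exponent in polynomial time. We first give a seeding algorithm that, under the same assumptions and with $k$ seeds, achieves the factor $O(\rho_\psi^{2/3}\log 2\rho_\psi)$. This factor is sublinear in $\rho_\psi$ and independent of $k$. We then show that a factor $c\rho_\psi^{2/3}$ is NP-hard to achieve for some constant $c>0$, for every mixing parameter and with unrestricted centroids.

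## 1 Introduction

A centroid-based clustering summarizes $n$ data points by $k$ representatives. Its quality is measured by a *potential*, the total distortion between the points and their representatives. The usual iterative algorithms only reach a local optimum of this potential, so their approximation guarantees come from the *seeding* that selects the initial representatives. For the squared Euclidean distance, the $D^2$ seeding of Arthur and Vassilvitskii [AV07] loses a factor $O(\log k)$ in expectation.

We start from the extension of this result by Nock, Luosto and Kivinen [NLK08] to Bregman clustering [BMDG05] and to *mixed* Bregman divergences, which weight the two orientations of a divergence by $\alpha$ and $1-\alpha$. Their factor is $8\rho_\psi^2(2+\log k)$, where $\rho_\psi^2$ is the largest ratio between two curvatures of the generator $\psi$ in a common direction, over the convex hull of the data. For the Kullback-Leibler and Itakura-Saito divergences, $\rho_\psi$ grows without bound as some of the data approach the boundary of the domain. Whether this loss can be avoided was left open in [NLK08].

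Our first contribution is a polynomial-time seeding with factor $O(\rho_\psi^{2/3}\log 2\rho_\psi)$ against the same benchmark. It uses two kinds of seeds. *Permanent* seeds are chosen in an auxiliary metric, at a resolution set by a parameter $\lambda$. *Temporary* seeds are chosen according to the divergence itself. A finer resolution wastes more permanent seeds, at a cost proportional to $\lambda$. In return, fewer temporary seeds land on outliers, and the cost of those is proportional to $\rho_\psi^2/\lambda^2$. The two costs balance at $\lambda=\rho_\psi^{2/3}$. To respect the budget of $k$ seeds, the algorithm walks through a sequence of solutions, changing one seed at a time.

Our second contribution is a proof that the exponent $2/3$ cannot be lowered by any efficient algorithm, under standard complexity assumptions. A curvature factor is therefore necessary, and our two bounds differ by $O(\log 2\rho_\psi)$.

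Earlier guarantees for general classes of Bregman divergences mostly assume *$\mu$-similarity* to a Mahalanobis divergence. If the Hessian lies between $\mathrm M$ and $\kappa\mathrm M$, then one can take $\mu=1/\kappa$, and $\rho_\psi^2\le\kappa$. Relative to the optimal potential, seeding gives $O(\mu^{-2}\log k)$ [AB09] and local search gives $18\mu^{-2}+\varepsilon$; see the survey [BLSS16]. The approximation schemes of [ABS08] take time exponential in $k$. The Kullback-Leibler divergence admits an $O(\log n)$ approximation [CM08], and mixed seeding has been extended to $\alpha$-divergences [NNA14]. Exact Bregman clustering is NP-hard [ABS11]. For the Euclidean case, the constant of [AV07] was improved in [MRS20, KN26] and determined exactly in [Red26]. Our results concern the growth of the factor with curvature, and they do not improve these Euclidean constants.

Section 2 fixes notation and Section 3 gives the algorithm and its analysis. Section 4 discusses lower bounds, and Section 5 lists open problems. The hardness proof is in the appendix.

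## 2 Definitions

**Divergences.** Let $\psi$ be strictly convex and twice continuously differentiable on an open convex set $\mathbb X\subseteq\mathbb R^d$, with Hessian $\mathrm H_s$ at $s$. Its Bregman divergence, mixed divergence and symmetrized divergence are
$$
\begin{aligned}
\Delta_\psi(x\|y)&\doteq\psi(x)-\psi(y)-\langle x-y,\nabla\psi(y)\rangle,\\
\triangle_{\psi,\alpha}(c^\star\|x\|c)&\doteq(1-\alpha)\Delta_\psi(c^\star\|x)+\alpha\Delta_\psi(x\|c),\qquad 0\le\alpha\le1,\\
J(x,y)&\doteq\Delta_\psi(x\|y)+\Delta_\psi(y\|x)=\langle x-y,\nabla\psi(x)-\nabla\psi(y)\rangle .
\end{aligned}
$$
The data set $\mathcal S$ consists of $n$ points of $\mathbb X$. Repetitions are allowed, and copies count as separate elements. As in [NLK08],
$$
\rho_\psi\doteq\sup_{s,t,u,v\in\mathrm{co}(\mathcal S),\ u\neq v}\frac{\|\mathrm H_s^{1/2}(u-v)\|_2}{\|\mathrm H_t^{1/2}(u-v)\|_2}.
$$

A pseudometric $\delta$ on $\mathcal S$ and a number $\rho\ge1$ form an *admissible pair* if, for all $x,y,u,v\in\mathcal S$,
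$$
\delta(x,y)^2\le J(x,y),\qquad |\langle x-y,\nabla\psi(u)-\nabla\psi(v)\rangle|\le\rho\,\delta(x,y)\delta(u,v).
$$
Expanding the inner product that defines $J$, we see that such a pair satisfies
$$
\delta^2\le J\le\rho\delta^2,\qquad J(x,z)\le J(x,y)+J(y,z)+2\rho\,\delta(x,y)\delta(y,z).\tag{1}
$$

**Clustering.** The potential of a set $\mathcal C\subset\mathbb X^2$ of centroid pairs is
$$
\psi_\alpha(\mathcal C)\doteq\sum_{x\in\mathcal S}\min_{(c,c^\star)\in\mathcal C}\triangle_{\psi,\alpha}(c^\star\|x\|c).
$$
Its minimum over $k$ pairs is $\psi_{\mathrm{opt},\alpha}$. An *optimal partition* is one induced by optimal pairs, with ties broken by the index of the pair. If $(c_A,c_A^\star)$ is the pair of cluster $A$, the dual potential and the benchmark of [NLK08] are
$$
\psi^\star_{\mathrm{opt},\alpha}\doteq\sum_A\sum_{x\in A}\triangle_{\psi,1-\alpha}(c_A\|x\|c_A^\star),\qquad
\tilde\psi_{\mathrm{opt},\alpha}\doteq\tfrac12(\psi_{\mathrm{opt},\alpha}+\psi^\star_{\mathrm{opt},\alpha}).
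$$
This is the quantity defined before Lemma 4 of [NLK08] and used in their proof, although their theorem describes it in words as the minimal potential. Section 3.2 gives a bound that involves $\psi_{\mathrm{opt},\alpha}$ itself.

For any partition of $\mathcal S$, put
$$
P_A\doteq\frac1{|A|}\sum_{x,y\in A}J(x,y),\qquad D_A\doteq\frac1{|A|}\sum_{x,y\in A}\delta(x,y)^2,
$$
and let $P$ and $D$ be their sums over the clusters. By (1), $D\le P\le\rho D$. Lemma 1 of [NLK08] states that the average of $\sum_{x\in A}\triangle_{\psi,\alpha}(c\|x\|c)$ over $c\in A$ is the contribution of an optimal cluster $A$ to $\psi_{\mathrm{opt},\alpha}+\psi^\star_{\mathrm{opt},\alpha}$. This average equals $P_A/2$, so
$$
P=4\tilde\psi_{\mathrm{opt},\alpha}\quad\text{for an optimal partition.}\tag{2}
$$

For a set of seeds $C\subseteq\mathcal S$, write $J(x,C)\doteq\min_{c\in C}J(x,c)$ and $J(A,C)\doteq\sum_{x\in A}J(x,C)$, and define $\delta(x,C)$ likewise. The pairs $(c,c)$, $c\in C$, have potential at most $J(\mathcal S,C)$ for every $\alpha$. It is therefore enough to bound $J(\mathcal S,C)$.

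We assume that $\mathcal S$ has more than $k$ distinct points, since otherwise zero potential is trivial to achieve. Let $J_{\min}$ and $J_{\max}$ be the smallest and largest positive values of $J$ on $\mathcal S$. Every partition into at most $k$ clusters has a cluster $A$ with at least $2(|A|-1)\ge|A|$ ordered pairs of unequal points. Hence $J_{\min}\le P\le nJ_{\max}$.

## 3 Two-Level Bregman Clustering

### 3.1 Two-Level Seeding

The algorithm takes an admissible pair $(\delta,\rho)$ and a parameter $\lambda\in[1,\rho]$. It passes through the *scales*
$$
T_i\doteq 2^{-i}\cdot8K\Phi J_{\min},\qquad\text{where } K\doteq2^{16},\quad \Phi\doteq2\rho^2nJ_{\max}/J_{\min}.
$$
A scale can be read as the price of one seed.

**Permanent seeds.** Give each point an independent exponential *priority* $\eta_x$ of mean 1. Let $b_1$ minimize $\eta_x$, and let $b_{j+1}$ maximize $\delta(x,\{b_1,\dots,b_j\})^2/\eta_x$. Let $B(T)$ be the shortest nonempty prefix of this sequence such that
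$$
\lambda\,\delta(x,B(T))^2\le T\eta_x\quad\text{for all }x\in\mathcal S.\tag{3}
$$
The prefix grows as $T$ decreases.

**Radii at scale $T$.** For $y\in\mathcal S$, let $m(y)\ge1$ be the largest integer $m$ such that at least $m$ points $x$ satisfy $\delta(x,y)^2\le2T/(\rho^2m)$. Fix a *group* $N(y)$ of exactly $m(y)$ such points. Scan the groups by decreasing size, and keep each group that is disjoint from those already kept.

Draw independent exponential variables $\theta_x$ of mean $T$, and draw an independent uniform *representative* from each kept group. The radius of $x$ is $r_x\doteq\min\{\theta_x,T/m\}$ if $x$ represents a group of size $m$, and $r_x\doteq\theta_x$ otherwise.

**Temporary seeds.** Algorithm 1 maintains a prefix $B$ and a list $I$ of temporary seeds. The current seed set is $C\doteq B\cup I$. An entry $y$ of $I$ is *stale* if it was appended in an earlier epoch, or if $J(y,B)\le r_y$.

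A *sweep* visits all $x\in\mathcal S$ in a fixed order and appends $x$ to $I$ whenever $J(x,B\cup I)>r_x$. A sweep *ignoring* an entry leaves that entry out of these tests.

> **Algorithm 1.** Walk$(\mathcal S,k,\delta,\rho,\lambda)$
>
> 1. Draw the priorities. Set $B\leftarrow B(T_0)$ and let $I$ be empty.
> 2. For each *epoch* $i=1,\dots,\lceil\log_2(16k\Phi)\rceil$:
>    - Draw fresh radii $r=r^i$ at scale $T_i$, and perform an *opening sweep*.
>    - While $I$ has a stale entry or $B\ne B(T_i)$:
>      - if there is a stale entry, take the first one, perform a sweep ignoring it, and then delete it;
>      - otherwise, extend $B$ by the next point of the sequence.
>
> **Output:** among $\{b_1\}$ and all sets $C$ with $|C|\le k$ that occurred at any time, one minimizing $J(\mathcal S,C)$.

*Two-Level Seeding* runs Algorithm 1 independently $\lceil32k\ln\Phi\rceil$ times for each power of two $\lambda\in[1,\rho]$, and returns the best output.

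Within an epoch, a point is appended at most once: its new entry is deleted only when $J(x,B)\le r_x$, and this inequality then persists. The number of arithmetic operations, gradient evaluations and random draws is thus polynomial in $n$, $d$ and $\log\Phi$.

Several ingredients come from earlier work. The permanent seeds follow a weighted farthest-first traversal [Gon85]. A sweep is a form of Meyerson's opening rule [Mey01], and exponential variables are used to analyze seeding in [MRS20]. The selection of disjoint groups resembles that of [MP03]. Moving gradually between priced solutions to reach $k$ centers is an idea of [ANSW17, CGL+25]. In the analysis we account separately for the sampling mass of poor candidate centers, as is also done in [KN26].

The result to be improved is the following.

**Theorem 1.** [NLK08] *Mixed Bregman seeding satisfies* $\mathbf E[\psi_\alpha]\le8\rho_\psi^2(2+\log k)\,\tilde\psi_{\mathrm{opt},\alpha}$.

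We first show that an admissible pair can be computed from the data and their gradients.

**Lemma 1.** *Let $\delta$ be the shortest-path distance in the complete graph on $\mathcal S$ with edge lengths $\sqrt{J(x,y)}$, and let*
$$
\rho\doteq\max\frac{|\langle x-y,\nabla\psi(u)-\nabla\psi(v)\rangle|}{\sqrt{J(x,y)J(u,v)}},
$$
*where the maximum is over data points with nonzero denominator. Then $(\delta,\rho)$ is admissible and $\rho\le\rho_\psi$.*

*Proof.* Clearly $\delta^2\le J$ and $\rho\ge1$. Write $x-y$ and $\nabla\psi(u)-\nabla\psi(v)$ as telescoping sums along shortest paths. Bilinearity then gives the second admissibility condition.

Let $\bar{\mathrm H}_{uv}$ be the average Hessian on the segment $uv$. Then $\nabla\psi(u)-\nabla\psi(v)=\bar{\mathrm H}_{uv}(u-v)$ and $J(u,v)=(u-v)^\top\bar{\mathrm H}_{uv}(u-v)$. By Cauchy-Schwarz and the definition of $\rho_\psi$,
$$
\big((x-y)^\top\bar{\mathrm H}_{uv}(u-v)\big)^2\le(x-y)^\top\bar{\mathrm H}_{uv}(x-y)\cdot J(u,v)\le\rho_\psi^2J(x,y)J(u,v).\qquad\square
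$$

From now on, fix an admissible pair, a value of $\lambda$, and a partition into at most $k$ clusters. Put
$$
\beta\doteq\rho^2/\lambda^2\ge1,\qquad\Lambda\doteq\lambda D+\beta P.
$$
Then $J_{\min}\le P\le\Lambda\le\Phi J_{\min}$. For a point $y$ of a cluster $A$, let
$$
p(y)\doteq\sum_{x\in A}J(x,y),\qquad q(y)\doteq\sum_{x\in A}\delta(x,y)^2\le p(y).
$$
The *anchor* $a$ of $A$ is its point with the smallest $\eta$. A point $x\in A$ is *early* if $\eta_x\le2\eta_a$, and it is *stray at scale $T$* if $16\lambda\delta(x,a)^2>T\eta_x$. Finally, let
$$
\xi_A\doteq|A|\eta_a,\qquad Q_A\doteq p(a)+\lambda q(a)+\beta\xi_AP_A.
$$

**Lemma 2.** *With probability at least $1/4$ over the priorities, the following three statements hold:*

1. $\sum_AQ_A\le8\Lambda$;
2. $\sum_{y\text{ early}}p(y)\le8\Lambda$;
3. *for every $T>0$, at most $1792\Lambda/T$ points are stray at scale $T$.*

*Proof.* The anchor is uniform in $A$ and $\mathbf E\xi_A=1$. Thus $\mathbf E\sum_AQ_A=P+\Lambda\le2\Lambda$.

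Given the anchors and their priorities, the differences $\zeta_x=\eta_x-\eta_a$ at the other points are independent exponentials of mean 1. Each of these points is early with probability at most $\eta_a$. So the sum in statement 2 has expectation at most $\sum_A\mathbf E[p(a)+\xi_AP_A]=2P$. By Markov's inequality, statements 1 and 2 each fail with probability at most $1/4$.

Under the same conditioning, let $w_x=16\lambda\delta(x,a)^2$ and $w=\sum_xw_x$. If $w=0$, there are no strays. Otherwise, suppose that some scale $T$ has $m$ strays with $mT>14w$. All of them satisfy $\zeta_x<mw_x/(14w)$. A union bound over $m$ and over sets of $m$ points bounds the probability of this event by
$$
\sum_{m\ge1}\frac{(m/14)^m}{m!}\le\sum_{m\ge1}(e/14)^m<\frac14.
$$
Outside this event, statement 1 implies statement 3, because $14w\le224\sum_AQ_A$. $\square$

In Lemmas 3–6, the priorities are fixed and satisfy Lemma 2. At a scale $T$, write $u_x\doteq J(x,B(2T))$. Inequality (4) below is the main estimate. It says that poor centers, which have large $p(y)$, carry little of the weight $u$.

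**Lemma 3.** *For every cluster $A$ and scale $T$, the set $B(T)\cap A$ has at most one point that is not stray at scale $T$, and any such point is early. Moreover,*
$$
\sum_{y\in A}u_y\min\{p(y),T\}\le4TQ_A,\tag{4}
$$
$$
\sum_{y\in A}u_y\le4\rho^3Q_A\qquad\text{if }T<\rho^2P_A.\tag{5}
$$

*Proof.* Let $b\in B(T)\cap A$ be non-stray. If $b=b_1$, then $b=a$. Otherwise let $B'$ be the prefix preceding $b$. This prefix violates (3), so
$$
\delta(b,B')^2>T\eta_b/\lambda\ge16\,\delta(b,a)^2.
$$
Hence $\delta(a,B')\ge\frac34\delta(b,B')$. Since $b$ maximizes $\delta(x,B')^2/\eta_x$, we get $\eta_b\le\frac{16}9\eta_a$, and $b$ is early.

If a later point $b'\in B(T)\cap A$ were also non-stray, then $\eta_b\le2\eta_a\le2\eta_{b'}$ would give
$$
\delta(b,b')\le\delta(b,a)+\delta(a,b')\le\tfrac{1+\sqrt2}{4}\sqrt{T\eta_{b'}/\lambda}.
$$
This contradicts $\delta(b,b')^2>T\eta_{b'}/\lambda$.

By (3), some $c\in B(2T)$ has $\delta(a,c)^2\le2T\eta_a/\lambda$. Using (1) and $\rho=\lambda\sqrt\beta$, we obtain
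$$
u_y\le J(y,a)+2\sqrt\beta\,T\eta_a+2\sqrt{2\lambda\beta T\eta_a}\;\delta(y,a).
$$
Multiply by $\min\{p(y),T\}$, and bound this minimum in the three terms by $T$, $p(y)$ and $\sqrt{Tp(y)}$ respectively. Since $\sum_{y\in A}p(y)=|A|P_A$, summing and applying Cauchy-Schwarz bounds the left side of (4) by
$$
Tp(a)+2T\sqrt\beta\,\xi_AP_A+2\sqrt2\,T\sqrt{\lambda q(a)\cdot\beta\xi_AP_A}\le(2+\sqrt2)TQ_A.
$$

For (5), sum $u_y\le2\rho\delta(y,a)^2+2\rho\delta(a,c)^2$ over $A$. The result is at most $2\rho q(a)+4\rho T\xi_A\le4\rho^3Q_A$. $\square$

We next bound the number of wasted seeds. Let $G_A(T)\doteq\{y\in A:p(y)\le T\}$.

**Lemma 4.** *Let $i\ge2$ and $T=T_i$. There is a nonnegative function $X_i$ of $(r^{i-1},r^i)$ with $\mathbf EX_i\le512\Lambda$ and the following property. At any time in epoch $i$, some clusters can be designated as* served *so that:*

1. $\sum_{A\text{ served}}J(A,C)\le X_i$;
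2. *if $A$ is not served, then $I$ has no entry in $G_A(T)$;*
3. $|C|\le\#\{\text{served clusters}\}+(X_i+1792\Lambda)/T+2$.

*At the end of the epoch, statement 3 holds without the term $+2$.*

*Proof.* Let $s_x=\min\{r_x^{i-1},r^i_x\}$. For distinct elements $x,y$ and all $t,t'\ge0$,
$$
\Pr[s_x<t]\le3t/T,\qquad\Pr[s_x<t,\ s_y<t']\le9tt'/T^2.\tag{6}
$$
Indeed, $s_x<t$ has four possible causes. The exponential variable of epoch $i$ causes it with probability at most $t/T$. Being a representative in epoch $i$ causes it with probability at most $m^{-1}\mathbf 1[T/m<t]\le t/T$. The two causes in epoch $i-1$ have probability at most $t/(2T)$ each. A cause for $x$ and a cause for $y$ are either independent or mutually exclusive, so union bounds give (6).

Let $\mathcal R=\{y:s_y<u_y\}$. Let $\mathcal L$ consist of the early points and of the points $y\in\mathcal R$ with $p(y)\le T$. For $y\in A$, let $n(y)$ count the $x\in A\setminus\{y\}$ with $s_x<J(x,y)$. Define
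$$
X_i\doteq T\,|\{y\in\mathcal R:p(y)>T\}|+\sum_{y\in\mathcal L}\big(p(y)+Tn(y)\big).
$$
By (4) and (6), the first term has expectation at most $12\sum_AQ_A$. An early point contributes at most $4p(y)$ in expectation. Any other point with $p(y)\le T$ contributes at most $12u_yp(y)/T$, and these contributions total at most $48\sum_AQ_A$. Lemma 2 now gives $\mathbf EX_i\le(60\cdot8+32)\Lambda=512\Lambda$.

Fix a time in the epoch. Let $B^\circ$ be $B$ before its latest extension in this epoch. If there has been no extension, or if the epoch has ended, take $B^\circ=B$. Let $I^\circ$ be $I$ without the entry currently being ignored and deleted, if any. Then $B(2T)\subseteq B^\circ\subseteq B(T)$, and two invariants hold.

(a) *Every entry $x$ of $I$ satisfies $J(x,B^\circ)>s_x$, and so lies in $\mathcal R$.* No entry is stale when it is appended, just before $B$ is extended, or when an epoch ends. In particular, all entries inherited from epoch $i-1$ were appended in that epoch and satisfy $J(x,B(2T))>r_x^{i-1}$. They are deleted before $B$ is extended.

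(b) *If $y$ precedes $x$ in $I^\circ$, then $J(x,y)>s_x$.* The entry $y$ took part in the test that appended $x$, and that test occurred in epoch $i-1$ or $i$.

Call $A$ served if $C\cap A\cap\mathcal L\neq\emptyset$. Statement 1 follows from the definition of $X_i$, and statement 2 follows from (a).

For statement 3, remove from $B^\circ$ the stray points and from $I^\circ$ the entries with $p(y)>T$. Consider what remains in a cluster $A$.

- Suppose a point $y$ of $B^\circ$ remains. By Lemma 3 it is unique and early, so $y\in\mathcal L$. By (a), at most $n(y)$ entries of $I^\circ$ lie in $A$.
- Otherwise, if anything remains, let $y$ be the first remaining entry. Then $y\in\mathcal L$, and by (b) at most $n(y)$ other entries remain in $A$.

In both cases $A$ is served. Add the removed points back and use Lemma 2 to count the strays. This proves statement 3, since $C$ has at most two points outside $B^\circ\cup I^\circ$, and none at the end of the epoch. $\square$

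It remains to bound the cost of the clusters that are not served. Call $A$ *tight at scale $T$* if $\rho^2P_A\le T$, and *loose* otherwise. The representatives handle tight clusters deterministically. There are at most $\rho^2P/T$ loose clusters, which is why $\log\rho$ will appear in place of $\log k$.

**Lemma 5.** *If $A$ is tight at scale $T=T_i$, then $J(A,C)\le152T$ throughout epoch $i$ after its opening sweep.*

*Proof.* An entry is deleted only after a sweep that ignores it. Hence, from the end of the opening sweep to the end of the epoch,
$$
J(x,C)\le r_x\quad\text{for all }x\in\mathcal S.\tag{7}
$$
Let $N=|A|$ and choose $y\in A$ with $q(y)\le P_A\le T/\rho^2$. At least $N/2$ points $x$ satisfy $\delta(x,y)^2\le2T/(\rho^2N)$, so $m(y)\ge N/2$. The group $N(y)$ meets a kept group that is at least as large. The representative $z$ of that group satisfies
$$
\delta(y,z)\le3\sqrt{2T/(\rho^2m(y))}\le6\sqrt{T/(\rho^2N)},\qquad r_z\le2T/N.
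$$
By (7), some $c\in C$ has $J(z,c)\le2T/N$. By (1), every $x\in A$ has
$$
J(x,c)\le2\rho^2\delta(x,z)^2+2J(z,c)\le4\rho^2\delta(x,y)^2+148T/N.
$$
Summing over $A$ proves the claim. $\square$

For a cluster $A$, consider the times in epoch $i$, from the end of the opening sweep on, at which $I$ has no entry in $G_A(T_i/2)$. Let $Y_A^i$ be the largest value of $J(G_A(T_i/2),C)$ at these times, or 0 if there is no such time. Define
$$
W_i\doteq\sum_{A\text{ loose at }T_i}\big(Y_A^i-(1+3\ln\rho)T_i\big)_+ .
$$

**Lemma 6.** *Conditionally on any history before epoch $i\ge1$, we have $\mathbf EW_i\le33\Lambda$.*

*Proof.* Condition also on the representatives of epoch $i$. Write $T=T_i$, fix a loose cluster $A$, and put $G=G_A(T/2)$.

First fix a prefix $B^*$ between $B(2T)$ and $B(T)$, and let $u_x^*=J(x,B^*)$. For $t\ge0$, let $\mathcal E$ be the event that, at some time in the epoch from the end of the opening sweep on,
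$$
B\subseteq B^*,\qquad I\text{ has no entry in }G,\qquad\sum_{x\in G}\min\{J(x,C),u_x^*\}>tT.\tag{8}
$$
We claim that $\Pr[\mathcal E]\le e^{-t}$.

Condition on the $\theta_x$ outside $G$. For $x\in G$, take independent exponentials $\theta'_x,\theta''_x$ of mean $T$, and let $F=\{x\in G:\theta_x'<u_x^*\}$. By memorylessness, we may generate $\theta_x$ as $\theta_x'$ on $F$ and as $u_x^*+\theta''_x$ on $G\setminus F$. Compare the actual execution with an auxiliary one that uses $u_x^*+\theta_x''$ for *all* $x\in G$. The auxiliary execution is independent of $\theta'$. Its radii equal the actual ones outside $F$, and are at least as large on $F$.

While $B\subseteq B^*$, every $x\in F$ satisfies $r_x<u_x^*\le J(x,B)$ in the actual execution. If such a point is appended in this epoch, its new entry therefore stays in $I$ as long as $B\subseteq B^*$. So at a time when (8) holds, every insertion test on $F$ in this epoch has been negative. These tests would also be negative with larger radii, and inherited entries are stale whatever the radii. The two executions thus coincide up to that time.

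Consider the first time, from the end of the opening sweep on, at which the sum in (8) exceeds $tT$ in the auxiliary execution. Let $w_x$ be its terms at that time. They are independent of $\theta'$. If $\mathcal E$ occurs, this time exists and the actual execution then has the same set $C$. By (7), $w_x\le\min\{\theta_x,u_x^*\}\le\theta_x'$ for every $x\in G$. Given the auxiliary execution, this has probability $\exp(-\sum_xw_x/T)\le e^{-t}$, which proves the claim.

Now classify the prefixes $B$ between $B(2T)$ and $B(T)$ by the value of $\lfloor J(G,B)/T\rfloor$. By (5), there are at most $1+4\rho^3Q_A/T$ classes. If $B^*$ is the longest prefix in the class of the current $B$, then
$$
J(G,C)-\sum_{x\in G}\min\{J(x,C),u_x^*\}\le J(G,B)-J(G,B^*)<T.
$$
A union bound over the classes gives $\Pr[Y_A^i>(t+1)T]\le(1+4\rho^3Q_A/T)e^{-t}$. Integrating over $t\ge3\ln\rho$ yields
$$
\mathbf E\big(Y_A^i-(1+3\ln\rho)T\big)_+\le T/\rho^3+4Q_A\le P_A+4Q_A.
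$$
The sum over loose clusters is at most $33\Lambda$. $\square$

**Lemma 7.** *With probability at least $1/(32k)$, the output of Algorithm 1 satisfies $J(\mathcal S,C)=O(\Lambda\log2\rho)$.*

*Proof.* Fix priorities satisfying Lemma 2. Define $i_0$ by $K\Lambda<T_{i_0}\le2K\Lambda$, and let $i_1=i_0+\lceil\log_2k\rceil$. Since $J_{\min}\le\Lambda\le\Phi J_{\min}$, we have $i_0\ge2$, and the algorithm executes epoch $i_1$.

Call an epoch $i\in[i_0-1,i_1]$ *good* if
$$
W_i\le264\Lambda,\qquad\mathbf E[X_{i+1}\mid r^i]\le2^{12}\Lambda,\qquad\text{and, when }i\ge i_0,\quad X_i\le2^{15}\Lambda.
$$
Condition on any history in which the earlier epochs of this range are good. By Markov's inequality, each of the three conditions fails with probability at most $1/8$. For the first, this follows from Lemma 6. For the second, it follows from Lemma 4, as $r^i$ is independent of the history. For the third, it follows from the second condition at epoch $i-1$. All $\lceil\log_2k\rceil+2$ epochs are therefore good with probability at least $1/(8k)$. Including the priorities, the success probability is at least $1/(32k)$.

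Assume that all these epochs are good. At the end of epoch $i_0$, Lemma 4 gives $|C|\le k+K\Lambda/T_{i_0}<k+1$. We choose a time in an epoch $i\in[i_0,i_1]$ as follows.

- If $|C|\le k$ at the end of epoch $i_1$, choose that time. The number of unserved clusters is at most $k\le2K\Lambda/T_{i_1}$.
- Otherwise, since $|C|$ changes by at most one per step, choose a time in this range with $|C|=k$. By Lemma 4, at most $K\Lambda/T_i+2$ clusters are unserved.

Write $T=T_i\le2K\Lambda$. In both cases $|C|\le k$, and at most $5K\Lambda/T$ clusters are unserved.

The served clusters cost at most $2^{15}\Lambda$. For the others, put $j=i$ if the opening sweep is complete, and $j=i-1$ if it is not. In the latter case, $B$ is unchanged since the end of epoch $j$ and $I$ has only grown, so the bounds valid at that time still apply.

An unserved cluster that is tight at $T_j$ costs at most $152T_j$, by Lemma 5. An unserved loose cluster has no entry in $G_A(T_j/2)\subseteq G_A(T)$, so its points in $G_A(T_j/2)$ cost at most $Y_A^j$. Its other points have $p(y)>T/2$, and by (4) they cost at most $8Q_A$. Since $T_j\le2T$,
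$$
J(\mathcal S,C)\le2^{15}\Lambda+64\Lambda+264\Lambda+\frac{5K\Lambda}{T}\cdot2T\,(153+3\ln\rho)=O(\Lambda\log2\rho).\qquad\square
$$

**Theorem 2.** *For every admissible pair $(\delta,\rho)$ and every partition of $\mathcal S$ into at most $k$ clusters, Two-Level Seeding returns at most $k$ data points with*
$$
\mathbf E[J(\mathcal S,C)]=O(\rho^{2/3}\log2\rho)\cdot D^{2/3}P^{1/3}.\tag{9}
$$
*In particular, with the pair of Lemma 1, the initial potential satisfies*
$$
\mathbf E[\psi_\alpha]=O\big(\rho_\psi^{2/3}\log2\rho_\psi\big)\cdot\tilde\psi_{\mathrm{opt},\alpha}\qquad\text{for every }\alpha\in[0,1].\tag{10}
$$
*The implied constants are absolute.*

*Proof.* Since $D\le P\le\rho D$, the value $\lambda^*=(\rho^2P/D)^{1/3}$ lies in $[1,\rho]$. The algorithm tries some $\lambda\in(\lambda^*/2,\lambda^*]$, for which
$$
\Lambda\le5\lambda^*D=5\rho^{2/3}D^{2/3}P^{1/3}.
$$
By Lemma 7, all runs with this $\lambda$ fail with probability at most $1/\Phi$. Even then, the output costs at most $nJ_{\max}\le\Phi\Lambda$. This proves (9). For (10), take an optimal partition and use $D\le P$, identity (2) and Lemma 1. $\square$

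### 3.2 Integrating Two-Level Seeding into Clustering

The seeds do not depend on $\alpha$. After padding them to $k$ points if necessary, we can pass the pairs $(c,c)$ to the mixed Bregman clustering iterations of [NLK08]. These never increase the potential [NLK08, Lemma 5], so (10) also holds for the final clustering.

When global curvature bounds are known, a different admissible pair makes fuller use of (9).

**Corollary 1.** *Suppose that $\mathbb X=\mathbb R^d$ and $\mathrm M\preceq\mathrm H_s\preceq\kappa\mathrm M$ for all $s$, with $\mathrm M\succ0$ and $\kappa$ known. Then Two-Level Seeding can be run so that, for every $\alpha$,*
$$
\mathbf E[\psi_\alpha]=O(\kappa^{1/3}\log2\kappa)\cdot\psi_{\mathrm{opt},\alpha}^{2/3}\,\tilde\psi_{\mathrm{opt},\alpha}^{1/3}.
$$

*Proof.* Define a metric on $\mathbb R^d$ by
$$
\delta(x,y)^2=\tfrac12\|\mathrm M^{1/2}(x-y)\|_2^2+\tfrac1{2\kappa}\|\mathrm M^{-1/2}(\nabla\psi(x)-\nabla\psi(y))\|_2^2 .
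$$
Each of the two terms is at most $\min\{\Delta_\psi(x\|y),\Delta_\psi(y\|x)\}$. For the first term this is strong convexity, and for the second it is the standard bound for convex functions with Lipschitz gradient [Nes04, Theorem 2.1.5]. By Cauchy-Schwarz, $(\delta,2\sqrt\kappa)$ is admissible.

For every $c$ we have $D_A\le4\sum_{x\in A}\delta(x,c)^2$. Apply this to $c_A$ and $c_A^\star$, with weights $\alpha$ and $1-\alpha$. For an optimal partition this gives $D\le8\psi_{\mathrm{opt},\alpha}$. Now use (9) and (2). $\square$

The proof also shows that $\tilde\psi_{\mathrm{opt},\alpha}\le4\sqrt\kappa\,\psi_{\mathrm{opt},\alpha}$. Corollary 1 thus gives an approximation of the optimal potential itself, and it pays only the cube root of the ratio between the two benchmarks.

## 4 Discussion

The exponent $2/3$ came from balancing two terms in the analysis of one algorithm. The next theorem, proved in the appendix, shows that it is inherent in the problem. The generator is part of the input. It is smooth on $\mathbb R^d$ and can be evaluated, with its gradient, to any precision in polynomial time.

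**Theorem 3.** *There are constants $c,\rho_0>0$ such that the following holds for every $\alpha\in[0,1]$ and $\rho\ge\rho_0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds $k$ centroid pairs with*
$$
\psi_\alpha\le c\rho^{2/3}\,\tilde\psi_{\mathrm{opt},\alpha}
$$
*on all instances with $\rho_\psi\le\rho$. For any $\varepsilon>0$, a factor $\rho_\psi^{2/3-\varepsilon}\,\mathrm{poly}(k,d)$ on all instances is also impossible. Both statements hold for randomized algorithms and expected potential, unless $\mathrm{RP}=\mathrm{NP}$.*

A sharper analysis of the original seeding could not have given Theorem 2. That seeding draws its first point uniformly, and each further point in proportion to its mixed divergence from the nearest seed. Consider the following variant of the outlier example of [MRS20].

Take $k=2$, $\alpha\ge1/2$ and a large integer $\rho$. Let $\psi(x)=x^2/2$ for $x\le0$ and $\psi(x)=\rho^2x^2/2$ for $x\ge0$. Smoothing $\psi$ near 0 changes the values below arbitrarily little. Place one point at $-1$, $\rho$ points at $0$, and $\rho+1$ points at $1/\rho$.

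Grouping $-1$ with $0$ costs at most $1/2$, while the other groupings cost $\Omega(\rho)$. So (2) gives $\tilde\psi_{\mathrm{opt},\alpha}\le1/2$. With probability $1/2$, the first seed is $1/\rho$. The point $-1$ then has weight at least $\alpha(\rho+1)$, against a total of $\rho/2$ for the points at $0$. It is therefore chosen next with probability at least $1/2$, which leaves potential $\rho/2$. The expected potential is at least $(\rho/4)\tilde\psi_{\mathrm{opt},\alpha}$.

## 5 Conclusions and Open Problems

The factor $O(\rho_\psi^2\log k)$ of mixed Bregman seeding can be replaced in polynomial time by $O(\rho_\psi^{2/3}\log2\rho_\psi)$, and the exponent is optimal unless $\mathrm{RP}=\mathrm{NP}$. We do not know whether the remaining logarithm is needed.

The improvement has a computational price. Our algorithm is much slower than the $O(nkd)$ seeding of [NLK08], its constants are large, and we have not tested it experimentally. It would be useful to reach the same exponent in close to $O(nkd)$ time. Finally, Theorem 3 uses generators built for the reduction, so it does not exclude better factors for particular divergences.

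## Appendix: Proof of Theorem 3

We use the following result of [CC06]; see also [LSW15, Theorem 2]. There is $\varepsilon_0>0$ such that, given a 4-regular graph on $\nu$ vertices and an integer $k\le\nu$, it is NP-hard to distinguish between two cases:

- *Yes:* some vertex cover has size $k-1$.
- *No:* every vertex cover has size at least $k-1+\varepsilon_0\nu$.

We encode edges as in [ACKS15], and add a curved generator together with repeated points for the vertices. We first treat $\alpha\ge1/2$ with a piecewise quadratic generator. Norms are Euclidean throughout.

**The instance.** Let $m_0=2304$, and let $R\ge m_0$ be an integer. Let $\mathbf e_v$ be the unit vectors of $\mathbb R^\nu$, and let $\Sigma$ be the probability simplex. The data consist of one point $x_e=\mathbf e_u+\mathbf e_v$ for each edge $e=uv$, and $m_0R$ copies of $x_v=R^{-2}\mathbf e_v$ for each vertex $v$. The generator is
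$$
\psi(x)=\tfrac12\|x\|^2+h(x),\qquad h(x)=\max_{\pi\in\Sigma}\Big\{R\langle\pi,x\rangle-\frac{\|\pi\|^2}{2R}\Big\}.
$$
The maximizer $\pi(x)$ is the projection of $R^2x$ onto $\Sigma$. So $\nabla h=R\pi$ is $R^3$-Lipschitz, and the curvature of $\psi$ lies in $[1,1+R^3]$. We have $\pi(x_e)=x_e/2$, and $\pi(R^{-2}\sigma)=\sigma$ for $\sigma\in\Sigma$. By strong concavity of the maximand,
$$
\Delta_h(x\|c)=h(x)-R\langle\pi(c),x\rangle+\frac{\|\pi(c)\|^2}{2R}\ \ge\ \frac{\|\pi(x)-\pi(c)\|^2}{2R},\tag{11}
$$
with equality when $R^2x\in\Sigma$.

For $e=uv$, let $\epsilon=1-\pi_u(c)-\pi_v(c)$. Since $h(x_e)=R-1/(4R)$ and $\|\pi(c)\|^2\ge1/2-\epsilon$, the identity in (11) gives $\Delta_h(x_e\|c)\ge R\epsilon/2$.

Call an edge assigned to a pair $(c,c^\star)$ *near* if $\epsilon<1/6$, and *far* otherwise. A far edge contributes at least $R/24$ to the $h$-part of the potential. The near edges of a cluster each carry $\pi(c)$-mass above $5/6$, so they intersect pairwise and contain no triangle. They therefore share a vertex, and there are at most four of them.

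**The No case.** For any $k$ pairs, the near edges are covered by $k$ vertices. So at least $\varepsilon_0\nu-1$ edges are far, and
$$
\psi_\alpha\ge R(\varepsilon_0\nu-1)/24.\tag{12}
$$

**The Yes case.** Use the pair $(x_v,x_v)$ for each vertex $v$ of the cover, and assign to it the copies of $x_v$. Assign each edge to an endpoint in the cover. Assign the remaining vertex points to $(z,z)$, where $z$ is their mean.

By (11), each edge costs at most $1+1/(4R)$. The last cluster costs $\frac{m_0}2(\nu-k)$ in the $h$-part, and at most $\nu/(2R)$ in the quadratic part. Thus
$$
\psi_{\mathrm{opt},\alpha}\le Z+\nu/R,\qquad\text{where } Z\doteq\tfrac{m_0}2(\nu-k)+2\nu.
$$
To bound $\tilde\psi_{\mathrm{opt},\alpha}$ we must control the optimal partition itself. We prove the following claim.

*Any assignment to $k$ pairs that keeps copies together and has potential at most $Z+2\nu/R$ satisfies $P\le(4m_0+46)\nu$.*

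Consider a cluster with pair $(c,c^\star)$, and let $U$ be the set of vertices whose points it contains. Call an edge $e$ of the cluster *regular* if $\emptyset\ne U\subseteq e$, and *irregular* otherwise. If $U\neq\emptyset$, let $\gamma$ be the squared distance from $\pi(c)$ to the uniform distribution on $U$. If $U=\emptyset$, let $\gamma=1$. By (11) and $\alpha\ge1/2$, the $h$-part of the cost of the vertex points is at least
$$
\tfrac{m_0}2(|U|-1)+\tfrac{m_0}4\gamma.\tag{13}
$$

Suppose that the cluster has a near irregular edge $e$. Then either $U=\emptyset$, or the uniform distribution on $U$ gives $e$ mass at most $2/3$ while $\pi(c)$ gives it more than $5/6$. In both cases $\gamma\ge1/72$. The second term of (13) is then at least 8, which pays 2 for each near irregular edge. Each far edge pays at least $R/24\ge2$ through its own $h$-part.

Suppose next that the cluster has $t\ge1$ regular edges. Then $t\le4$ and $1\le|U|\le2$. These edges and the vertex points number at least $m_0R$, and their vector sum has norm at most $\sqrt2t+2\le4t$. Their quadratic cost about any center is at least their cost about their mean, and hence at least
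$$
t-\frac{(4t)^2}{2m_0R}\ge t(1-1/R).
$$

Let $t^*$ be the total number of irregular edges. Summing over the $k$ clusters, the potential is at least
$$
\tfrac{m_0}2(\nu-k)+(2\nu-t^*)(1-1/R)+2t^*\ \ge\ Z-2\nu/R+t^*.
$$
It follows that $t^*\le4\nu/R$.

Now $J(x,y)=\|x-y\|^2+R\langle x-y,\pi(x)-\pi(y)\rangle$. This is at most $4R$ for any two data points, at most $4/R$ for two vertex points, and at most 3 for an edge and one of its endpoints. The contributions to $P$ are therefore bounded as follows.

- Pairs involving an irregular edge contribute at most $8Rt^*\le32\nu$.
- Pairs of vertex points contribute at most $(4/R)m_0R\nu=4m_0\nu$.
- Pairs of a regular edge and a vertex point contribute at most 6 per edge, hence at most $12\nu$.
- Pairs of regular edges contribute at most $3\cdot4R/(m_0R)\le1$ per edge, hence at most $2\nu$.

This proves the claim. By (2),
$$
\tilde\psi_{\mathrm{opt},\alpha}\le(m_0+12)\nu.\tag{14}
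$$

**The case $\alpha<1/2$.** Use the convex conjugate $\psi^*$ as generator, and the gradients $\nabla\psi(x)$ as data. The identity $\Delta_\psi(x\|y)=\Delta_{\psi^*}(\nabla\psi(y)\|\nabla\psi(x))$ exchanges $\alpha$ with $1-\alpha$ and preserves $J$. The curvature of $\psi^*$ lies in $[(1+R^3)^{-1},1]$. So (12), (14) and the curvature ratio carry over.

**Smoothing.** Add $-\tau\sum_v\pi_v\ln\pi_v$, with $\tau>0$, to the maximand defining $h$. The maximizer becomes interior, so the new generator is $C^\infty$ by the implicit function theorem. It has the same curvature bounds. It and its conjugate can be evaluated by convex optimization.

By strong concavity, the maximizer moves by at most $\sqrt{2R\tau\ln\nu}$. Hence $\nabla\psi$ changes uniformly by at most $\omega=\sqrt{2R^3\tau\ln\nu}$. The same holds for $\nabla\psi^*$, because $\psi$ is 1-strongly convex. A divergence $\Delta(x\|y)$ of either generator thus changes by at most
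$$
2\omega\|x-y\|\le\omega\big(1+4R^3\Delta(x\|y)\big).
$$
Choose $\tau$ to be a sufficiently small inverse polynomial in $n$. In the Yes case, an optimal assignment for the smooth generator then has potential at most $Z+2\nu/R$ for the original one, and the claim applies to it. So (14) holds for the smooth generator with $m_0+13$ in place of $m_0+12$. Likewise, (12) holds with 25 in place of 24.

**The gap.** We have $\rho_\psi^2\le1+R^3$. In the Yes case $\tilde\psi_{\mathrm{opt},\alpha}=O(\nu)$, while in the No case every solution has potential $\Omega(R\nu)$. An algorithm whose factor is a small enough constant times $R$ therefore distinguishes the two cases. If the guarantee holds in expectation, Markov's inequality gives a test with one-sided error.

Taking $R=\lfloor(\rho^2-1)^{1/3}\rfloor$ proves the first statement. For the second, take $R$ to be a sufficiently large fixed power of $\nu$. The instance still has polynomial size, and $k\le d=\nu$, so $\rho_\psi^{2/3-\varepsilon}\,\mathrm{poly}(k,d)=o(R)$. $\square$
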